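# A short proof of the formula for the Capra-subdifferential of the $\ell_0$ pseudonorm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Capra coupling is the scalar product with its first argument normalized by a source norm. For each $\ell_p$ source norm, $p\in[1,\infty]$, Le Franc, Chancelier and De Lara determined the Capra-subdifferential of the $\ell_0$ pseudonorm, its domain, and the Capra-biconjugate. Their argument rests on the theory of coordinate-$k$ norms and of orthant-strictly monotonic norms. We prove the whole theorem from the definitions, using only the inequalities of Hölder and Minkowski. One identity, valid for all $p$, writes the Fenchel–Young gap of $\ell_0$ as a sum of four nonnegative terms. The four conditions that describe the subdifferential say that these terms vanish.

## 1 Introduction

The sparsity of a vector $x\in\mathbb R^d$ is measured by the size $\ell_0(x)$ of its support. Fenchel duality says little about this function, whose biconjugate is zero. Chancelier and De Lara [2, 3, 4] showed that the situation changes when the scalar product is replaced by a Capra (constant along primal rays) coupling. In [3], they expressed the Capra-subdifferential of $\ell_0$ through normal cones to the unit balls of auxiliary norms. In [4], they proved it to be nonempty when the source norm and its dual are orthant-strictly monotonic. From these results, Le Franc, Chancelier and De Lara [8, Theorem 4] derived a complete and explicit description for the $\ell_p$ source norms. Recent work [6] still refers to [8] for this theorem, and we know of no other proof.

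This article gives a short proof that relies on none of these results. We sort the dual vector and consider how much its $\ell_q$ norm grows each time a coordinate is added. These increments are nonincreasing, by the triangle inequality in the plane. This gives a closed form for the Capra-conjugate of $\ell_0$, and then an identity from which the subdifferential can be read off. The closed form also settles $p=1$ and $p=\infty$ in a single computation.

Definitions are collected in §2. The theorem is stated and proved in §3. In §4, we work out an example, compare the two proofs, and identify the ideas taken from earlier work.

## 2 Background on the Capra conjugacy of $\ell_0$

We fix $d\ge1$ and $p,q\in[1,\infty]$ with $\frac1p+\frac1q=1$. For $x\in\mathbb R^d$, let $\operatorname{supp}(x)=\{i : x_i\ne0\}$ and $\ell_0(x)=|\operatorname{supp}(x)|$. The vector $x_K$ is obtained from $x$ by setting to zero the coordinates outside $K$. We write $s^+=\max(s,0)$, and $\operatorname{sign}(0)=0$.

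The unit ball of $\|\cdot\|_p$ is $\mathbb B_p$, and its normal cone at $u$ is $N_{\mathbb B_p}(u)$. The two textbook facts that we use about these objects, (A1) and (A2), are recalled in Appendix A.

**Definition 1** ([3, Definition 4.1]). Let $n(x)=x/\|x\|_p$ for $x\neq0$, and $n(0)=0$. The *Capra coupling* with source norm $\|\cdot\|_p$ is $c(x,y)=\langle n(x),y\rangle$.

As for any coupling [10], the *conjugate*, *biconjugate* and *subdifferential* of $\ell_0$ are defined by

$$
\ell_0^{c}(y)=\sup_{x\in\mathbb R^d}\big(c(x,y)-\ell_0(x)\big),\qquad 
\ell_0^{cc'}(x)=\sup_{y\in\mathbb R^d}\big(c(x,y)-\ell_0^c(y)\big),
$$

$$
\partial_c\ell_0(x)=\{y\in\mathbb R^d : \ell_0(x)+\ell_0^c(y)-c(x,y)=0\}.
$$

The quantity $\ell_0(x)+\ell_0^c(y)-c(x,y)$ is the *Fenchel–Young gap*. The *domain* $\operatorname{dom}(\partial_c\ell_0)$ is the set of $x$ with $\partial_c\ell_0(x)\ne\emptyset$, and $\ell_0$ is *Capra-convex* if $\ell_0^{cc'}=\ell_0$. The definitions give

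$$
c(x,y)-\ell_0^c(y)\ \le\ \ell_0^{cc'}(x)\ \le\ \ell_0(x), \tag{1}
$$

with equality throughout exactly when $y\in\partial_c\ell_0(x)$.

## 3 The Capra-subdifferential of $\ell_0$ from a single identity

Given $y\in\mathbb R^d$, let $a_1\ge\dots\ge a_d$ be the numbers $|y_i|$ in nonincreasing order, and set

$$
t_0=0,\qquad t_k=\|(a_1,\dots,a_k)\|_q\quad(1\le k\le d).
$$

The dependence on $y$ is left implicit. In the notation of [8], $a_k$ is $|y_{\nu(k)}|$ and $t_k$ is the top $(k,q)$-norm of $y$.

**Theorem 2** ([8, Theorem 4]). *For every $p\in[1,\infty]$, we have $\partial_c\ell_0(0)=\mathbb B_\infty$ and $\ell_0^{cc'}(0)=0$. For $x\ne0$, write $L=\operatorname{supp}(x)$ and $l=\ell_0(x)$.*

- *If $p=1$, then $\ell_0^{cc'}(x)=1$ for $x\neq0$, and $\operatorname{dom}(\partial_c\ell_0)=\{x:\ell_0(x)\le1\}$. When $l=1$,*

$$
\partial_c\ell_0(x)=N_{\mathbb B_1}(n(x))\cap\{y:\|y\|_\infty\ge1\}. \tag{2}
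$$

- *If $1<p<\infty$, then $\ell_0$ is Capra-convex and $\operatorname{dom}(\partial_c\ell_0)=\mathbb R^d$. For $x\ne0$,*

$$
y\in\partial_c\ell_0(x)\iff
\begin{cases}
y_L\in N_{\mathbb B_p}(n(x)),\\
|y_j|\le\min_{i\in L}|y_i| & \text{for } j\notin L,\\
a_{k+1}^q\ge(t_k+1)^q-t_k^q & \text{for } 0\le k<l,\\
a_{l+1}^q\le(t_l+1)^q-t_l^q & \text{if } l<d.
\end{cases} \tag{3}
$$

- *If $p=\infty$, then $\ell_0^{cc'}(x)=\|x\|_1/\|x\|_\infty$ for $x\ne0$, and $\operatorname{dom}(\partial_c\ell_0)=\bigcup_{\lambda>0}\{-\lambda,0,\lambda\}^d$. For $x\neq 0$ in this domain, (3) holds with $q=1$. Its last two lines then read $a_{k+1}\ge1$ for $0\le k<l$, and $a_{l+1}\le1$ if $l<d$.*

*In particular, $\ell_0$ is not Capra-convex when $p\in\{1,\infty\}$ and $d\ge2$.*

The condition $d\ge2$ is implicit in [8]. It is needed because all $\ell_p$ norms coincide on $\mathbb R$.

The proof has three steps. We compute the conjugate in §3.1, decompose the gap in §3.2, and deduce the theorem in §3.3. The first two steps hold for all $p\in[1,\infty]$, with no case distinction.

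### 3.1 Expression of the Capra-conjugate

For $1\le k\le d$, define the increment $\delta_k=t_k-t_{k-1}\ge0$. Note that $\delta_1=\|y\|_\infty$.

**Lemma 3.** *We have $\delta_1\ge\delta_2\ge\dots\ge\delta_d$.*

*Proof.* For $1\le k<d$, the bound $a_{k+1}\le a_k$ and the triangle inequality in $\mathbb R^2$ give

$$
t_{k+1}=\|(t_k,a_{k+1})\|_q\le\|(t_{k-1}+\delta_k,\,a_k)\|_q\le\|(t_{k-1},a_k)\|_q+\delta_k=t_k+\delta_k .\qquad\square
$$

**Proposition 4.** *For all $y\in\mathbb R^d$,*

$$
\ell_0^c(y)=\max_{0\le k\le d}(t_k-k)=\sum_{k=1}^d(\delta_k-1)^+. \tag{4}
$$

*Proof.* If $x$ has support $L$ of size $l\ge0$, Hölder's inequality and the definition of $t_l$ give

$$
c(x,y)=\langle n(x),y_L\rangle\le\|y_L\|_q\le t_l. \tag{5}
$$

Hence $\ell_0^c(y)\le\max_k(t_k-k)$. Conversely, for each $k$ there is a vector $z$ with $\ell_0(z)\le k$ and $c(z,y)=t_k$: take $z=0$ if $k=0$, and otherwise apply (A1) to $k$ coordinates of $y$ of largest modulus. This proves the first equality.

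The numbers $t_k-k$ are the partial sums of the sequence $(\delta_k-1)$, which is nonincreasing by Lemma 3. The largest partial sum is therefore the sum of the positive terms. $\square$

### 3.2 Decomposition of the Fenchel–Young gap

**Proposition 5.** *Let $x,y\in\mathbb R^d$, $L=\operatorname{supp}(x)$ and $l=\ell_0(x)$. Then*

$$
\ell_0(x)+\ell_0^c(y)-c(x,y)
=\big(\|y_L\|_q-c(x,y)\big)+\big(t_l-\|y_L\|_q\big)+\sum_{k\le l}(1-\delta_k)^+ +\sum_{k>l}(\delta_k-1)^+. \tag{6}
$$

*Consequently, $y\in\partial_c\ell_0(x)$ if and only if the following four conditions hold:*

- (a) $c(x,y)=\|y_L\|_q$;
- (b) $\|y_L\|_q=t_l$;
- (c) $\delta_k\ge1$ *for* $1\le k\le l$;
- (d) $\delta_{l+1}\le1$ *if* $l<d$.

*Proof.* Add $l-t_l=\sum_{k\le l}(1-\delta_k)$ to (4), and use $(s-1)^++(1-s)=(1-s)^+$. This shows that the two sums in (6) add up to $\ell_0^c(y)+l-t_l$. The first two terms add up to $t_l-c(x,y)$, so (6) holds.

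By (5), all four terms are nonnegative, so the gap vanishes exactly when each of them does. By Lemma 3, the last sum vanishes exactly when (d) holds. $\square$

### 3.3 Proof of Theorem 2

*(i) The subdifferential.* We spell out conditions (a)–(d).

If $x=0$, then (a), (b) and (c) hold trivially, and (d) reads $\|y\|_\infty\le1$. Thus $\partial_c\ell_0(0)=\mathbb B_\infty$, and $\ell_0^{cc'}(0)=0$ by (1).

If $x\ne0$ and $p>1$, so that $q<\infty$, then (a)–(d) are the four lines of (3), in order:

- Condition (a) is the first line, by (A2).
- Condition (b) says that $\sum_{i\in L}|y_i|^q$ is largest among sums over $l$ indices, which is the second line.
- Conditions (c) and (d) are the last two lines, because $\delta_{k+1}-1$ has the same sign as $t_{k+1}^q-(t_k+1)^q=a_{k+1}^q+t_k^q-(t_k+1)^q$.

If $p=1$ and $l=1$, then $t_1=\dots=t_d=\|y\|_\infty$. So (d) always holds, and (c) reads $\|y\|_\infty\ge1$. By (5), conditions (a) and (b) together say that $\langle n(x),y\rangle=\|y\|_\infty$. With (A2), this gives (2).

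*(ii) Domain and biconjugate for $1<p<\infty$.* Let $x\ne0$, $u=n(x)$, $\lambda>0$, and

$$
y=\lambda g,\qquad\text{where } g_i=\operatorname{sign}(u_i)\,|u_i|^{p-1}. \tag{7}
$$

Then $c(x,y)=\lambda=\|y\|_q$. As $y$ has support $L$, we have $y_L=y$ and $t_{l-1}<t_l=\dots=t_d=\lambda$. Hence (a), (b) and (d) hold, and $\delta_l>0$. Since $\delta_l$ is proportional to $\lambda$, we may choose $\lambda$ so that $\delta_l=1$, and then (c) holds by Lemma 3. The subdifferential is therefore nonempty at every point, and $\ell_0^{cc'}=\ell_0$ by (1).

*(iii) Domain and biconjugate for $p\in\{1,\infty\}$.* Given $y$, let $w_i=(|y_i|-1)^+$. The increments are $(a_1,0,\dots,0)$ if $q=\infty$, and $(a_1,\dots,a_d)$ if $q=1$. In both cases, (4) becomes $\ell_0^c(y)=\|w\|_q$. For any $x$, with $u=n(x)$, Hölder's inequality gives

$$
c(x,y)\le\sum_{i=1}^d|u_i|\,(1+w_i)\le\|u\|_1+\ell_0^c(y).
$$

Equality holds for $y_i=\operatorname{sign}(x_i)$, since then $w=0$. Hence

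$$
\ell_0^{cc'}(x)=\|n(x)\|_1,
$$

which is the stated biconjugate in both cases, and the supremum defining it is attained.

By (1), it follows that $\partial_c\ell_0(x)\neq\emptyset$ exactly when $\|u\|_1=\ell_0(x)$. As $|u_i|\le1$ for all $i$, this means that $u\in\{-1,0,1\}^d$. For $p=1$, this says that $\ell_0(x)\le1$. For $p=\infty$, it says that the nonzero coordinates of $x$ have a common modulus. These are the stated domains. If $d\ge2$, then $\ell_0^{cc'}(x)\le\frac32<\ell_0(x)$ at $x=(2,1,0,\dots,0)$, so $\ell_0$ is not Capra-convex. $\square$

## 4 Example and discussion

Nothing in this section is needed for the proof. We give a form of (3) that requires no sorting in §4.1, and we turn to earlier work in §4.2.

### 4.1 The subdifferential in coordinates

**Corollary 6.** *Let $1<p<\infty$ and $x\neq0$, with support $L$. Let $u=n(x)$, let $g$ be as in (7), and let $m=\min_{i\in L}|u_i|$. Then $y\in\partial_c\ell_0(x)$ if and only if $y_L=\lambda g$ for some $\lambda$ such that*

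$$
\lambda\ge\frac1{1-(1-m^p)^{1/q}}\qquad\text{and}\qquad
|y_j|^q\le\min\big\{\lambda^qm^p,\ (\lambda+1)^q-\lambda^q\big\}\quad\text{for } j\notin L.
$$

*Proof.* By the equality case of Hölder's inequality, (a) means that $y_L=\lambda g$ with $\lambda\ge0$. Given this, (b) is the first bound on $|y_j|^q$. Given both, we have $t_l=\lambda$ and $t_{l-1}=\lambda(1-m^p)^{1/q}$, and $a_{l+1}=\max_{j\notin L}|y_j|$ if $l<d$. By Lemma 3, (c) reduces to $\delta_l\ge1$, which is the bound on $\lambda$. Finally, (d) is the second bound on $|y_j|^q$. $\square$

Take $p=2$ and $d=2$. At the two nonzero points used in [8, Figure 1a], we obtain

$$
\partial_c\ell_0(1,0)=\big\{y: y_1\ge1,\ |y_2|\le\min(y_1,\sqrt{2y_1+1})\big\},
$$

and, for $x=(-\tfrac{\sqrt3}2,-\tfrac12)$, the half-line $\partial_c\ell_0(x)=\{\lambda x:\lambda\ge4+2\sqrt3\}$.

### 4.2 Discussion

First, we list the parts of the proof in [8] and what replaces each of them.

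| In [8] | Here |
|---|---|
| Conjugate and subdifferential for a general source norm, and identification of the coordinate-$k$ norms, imported from [3, Propositions 3.5, 4.4, 4.7 and Table 1] | Propositions 4 and 5, proved from the definitions |
| Normal cones to the balls of the $(p,k)$-support norms (Lemma 9, Proposition 10) | Not needed, as these norms never appear |
| Description of the sets $Y_l$ (Lemmas 6 and 7, Proposition 8) | Lemma 3 and the two sums in (6) |
| Nonemptiness and Capra-convexity, imported from the theory of orthant-strictly monotonic norms [4] | A direct check of the vector (7) |
| Two biconjugate computations and two domain arguments for $p=1$ and $p=\infty$ | One inequality and its equality case, in step (iii) |
| A separate formula and argument at the origin | The case $l=0$ of (6) |

The results of [3, 4] cover many more source norms than ours. The shortcut taken here depends on the recursion $t_{k+1}=\|(t_k,a_{k+1})\|_q$, which is particular to the $\ell_q$ norms.

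Second, several ingredients come from earlier work.

- The first equality in (4) is a special case of [3, Proposition 4.4]. It rests on the familiar fact that a linear form is maximized over sparse unit vectors by keeping its largest coefficients. See [9] for the Euclidean case, and [5] for the associated geometry.
- The monotonicity in Lemma 3 is implicit, for $q<\infty$, in the proof of [8, Lemma 6], where it comes from the concavity of $s\mapsto s^{1/q}$.
- The idea in step (ii), of scaling up a dual vector aligned with $x$, is that of [4, Proposition 2] (Proposition 7 in the arXiv version).
- The two conjugates used in step (iii) are computed separately in [8]. For $p=\infty$, the biconjugate reflects the classical fact that $\|\cdot\|_1$ is the convex envelope of $\ell_0$ on the cube; see [7] and [1].

Our contribution is the use of the increments $\delta_k$, with the one-line proof of Lemma 3, the sum in (4) and the identity (6), together with the joint treatment of the two extreme exponents.

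## 5 Conclusion

For the $\ell_p$ source norms, the Capra-conjugate of $\ell_0$ is $\sum_k(\delta_k-1)^+$, where the $\delta_k$ are the increments of the top $(k,q)$-norms. This formula splits the Fenchel–Young gap into four nonnegative terms. The theorem of Le Franc, Chancelier and De Lara follows in full, including the domains and the biconjugates, without any appeal to the general theory of Capra conjugacies.

## A Background on the $\ell_p$ norms

Hölder's inequality $\langle z,y\rangle\le\|z\|_p\|y\|_q$ is sharp in every dimension. Thus, for every nonempty $K\subseteq\{1,\dots,d\}$,

$$
\|y_K\|_q=\max\{\langle z,y\rangle : \|z\|_p=1,\ \operatorname{supp}(z)\subseteq K\}. \tag{A1}
$$

For $u\in\mathbb B_p$, the normal cone $N_{\mathbb B_p}(u)$ consists of the vectors $v$ such that $\langle z,v\rangle\le\langle u,v\rangle$ for all $z\in\mathbb B_p$. The maximum of $\langle\cdot,v\rangle$ on $\mathbb B_p$ is $\|v\|_q$, so

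$$
v\in N_{\mathbb B_p}(u)\iff\langle u,v\rangle=\|v\|_q. \tag{A2}
$$
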